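# The Price of Loewner Over-estimation in Post-clustering Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Delgado *et al.* [9] handle an unknown covariance $\Sigma$ in post-clustering inference by plugging in an estimator that exceeds $\Sigma$ in the Loewner order. We determine how good such an estimator can be if it is computed from $m$ centered Gaussian observations in dimension $p$ and must over-estimate every $\Sigma$ with probability tending to one. When $p/m\to\gamma\in(0,1)$, the best estimator retains a fraction $(1-\sqrt\gamma)/(1+\sqrt\gamma)$ of the squared test statistic, in the worst case over $\Sigma$ and the tested direction. On average over directions, the minimax fraction is given by a differential equation and is attained by mixing nested sets of features. When $p\ge m$, it is about $0.119\,m/p$. For two small, well-separated clusters of independent observations, we deduce a sharp minimax detection boundary at non-centrality $2p\sqrt\gamma/(1-\sqrt\gamma)$. A valid test that drops the Loewner condition detects every positive multiple of $p$. We also show that the estimator of [9] is not an over-estimator when there are at most $p$ true clusters, and we repair it for any known dependence between observations.

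## 1 Introduction

When clusters are estimated from a data set, a classical test of the difference between their means is no longer valid. The appropriate guarantee is the selective type I error [7]. Gao *et al.* [8] constructed a $p$-value that controls it for independent Gaussian observations, and showed that an unknown scalar variance may be replaced by an over-estimate. González-Delgado *et al.* [9] carried both ideas to the matrix normal model

$$X\sim\mathcal{MN}_{n\times p}(\mu,U,\Sigma),\tag{MN}$$

where $U$ and $\Sigma$ describe the dependence between observations and between features. Their $p$-value is exact for compound symmetric $U$. It stays asymptotically valid when $\Sigma$ is replaced by an independent estimator satisfying $\hat\Sigma\succeq\Sigma$ with probability tending to one.

That theory keeps $p$ fixed, whereas the protein data that motivate it have $p=276$ and $n=2000$. The simulations in [9] show that estimation costs power, and its authors ask how the loss could be reduced. Part of the loss comes from the separation between clusters, which inflates their estimator. Our aim is to compute the part that is forced by the Loewner condition itself. We obtain exact minimax constants, over all estimators and unrestricted $\Sigma$, when $p$ is proportional to the sample size. We then translate them into bounds on the power of the selective test for small, well-separated clusters.

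Other responses to the loss of power are to use a more accurate scalar variance estimator [4], or to avoid estimation by testing a stronger null hypothesis [18, 3]. These works examine particular plug-in estimators, and we know of no bound that covers all over-estimators. In covariance estimation, confidence bounds based on extreme Wishart eigenvalues go back to Roy [17]. Minimax errors in operator norm are known up to constants [14], and optimal eigenvalue shrinkage for the condition number loss is known in the spiked model [6]. These results do not give the constants needed here.

Our proofs borrow three tools. The reduction to a triangular factor is the Hunt–Stein argument used by James and Stein [12]. Linearizing and integrating by parts follows [11]. The matching construction uses Gordon's inequality [10]. The resulting description of a spectral edge is in the spirit of the variational formulas in [13, 16].

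The rest of the paper has three parts, followed by a discussion and an appendix of proofs.

- Section 2 recalls the plug-in $p$-value and corrects the estimator of [9].
- Section 3 identifies the optimal over-estimators.
- Section 4 derives the consequences for power.

## 2 Over-estimation of the covariance between features

### 2.1 Problem setting and González-Delgado *et al.*'s approach

Let $\mathcal C$ be a clustering algorithm and $\mathcal G_1,\mathcal G_2\in\mathcal C(X)$. The null hypothesis is $\mu^T\nu=0$, where $\nu_i=\mathbb 1\{i\in\mathcal G_1\}/|\mathcal G_1|-\mathbb 1\{i\in\mathcal G_2\}/|\mathcal G_2|$. Norms without a subscript are Euclidean or operator norms. Put $V=(\nu^TU\nu)\Sigma$ and $\|v\|_V^2=v^TV^{-1}v$. The test statistic is $t=\|X^T\nu\|_V$ and the truncation set is

$$\mathcal S=\Big\{\phi\ge0:\ \mathcal G_1,\mathcal G_2\in\mathcal C\Big(X+\frac{\phi-t}{t}\,\frac{\nu\nu^TX}{\|\nu\|^2}\Big)\Big\}.$$

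The $p$-value $p_V$ is the upper tail at $t$ of a $\chi_p$ distribution truncated to $\mathcal S$. It controls the selective type I error when $U$ is compound symmetric, that is, $U=u_0I_n+u_1\mathbf 1\mathbf 1^T$ [9, Theorem 2.2].

For a positive definite estimator $\hat\Sigma$, we define the *retention* in direction $v\neq0$ and its mean over $v\sim\mathcal N_p(0,\Sigma)$:

$$R(v)=\frac{v^T\hat\Sigma^{-1}v}{v^T\Sigma^{-1}v},\qquad \bar R=\frac1p\operatorname{tr}(\hat\Sigma^{-1}\Sigma).$$

Plugging in $\hat\Sigma$ multiplies $t$ and $\mathcal S$ by $\sqrt R$, where $R=R(X^T\nu)$. The plug-in $p$-value of [9] is therefore

$$p_{\hat V}=\frac{\int_{\mathcal S\cap[t,\infty)}f}{\int_{\mathcal S}f},\qquad f(\phi)=\phi^{p-1}e^{-R\phi^2/2}.\tag{p-plug}$$

It depends on $\hat\Sigma$ only through $R$. It equals $p_V$ at $R=1$, and it is non-increasing in $R$ by the monotone likelihood ratio property. The Loewner condition serves to ensure $R\le1$.

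**Definition 2.1.** A sequence of positive definite, possibly randomized, estimators is an *over-estimator* if $\mathbb P(\hat\Sigma\succeq\Sigma)\to1$ uniformly over all $\Sigma\succ0$, and over all means $\mu$ under consideration.

### 2.2 Arbitrary known dependence between observations

The estimator of [9] is $\hat\Sigma_0=(X-\bar X)^TU^{-1}(X-\bar X)/(n-1)$, where each row of $\bar X$ is the average row of $X$. Propositions 3.2–3.4 of [9] state that $\mathbb P(\hat\Sigma_0\succeq\Sigma)\to1$ under conditions on $\mu$ and $U$. This needs a correction.

**Proposition 2.1.** *Let $X$ follow (MN), and let $\mu$ have $K$ distinct rows.*

*(i) If $U$ is compound symmetric and $K\le p$, then $\mathbb P(\hat\Sigma_0\succeq\Sigma)\le2^{-(p-K+1)}$ for every $n\ge2$.*

*(ii) For every $U\succ0$ and $0<h<\sqrt{n-K}-\sqrt p$,*

$$\mathbb P\left(\frac{(n-1)\,\hat\Sigma_0}{(\sqrt{n-K}-\sqrt p-h)^2}\succeq\Sigma\right)\ge1-e^{-h^2/2}.$$

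The argument in [9] shows that the eigenvalues of $\hat\Sigma_0-\Sigma$ have non-negative limits, but some of these limits are zero when $K\le p$. For fixed $p$ and $K$, part (ii) restores the conclusion with a factor $1+o(1)$. It also removes the need for Assumptions 3.2 and 3.3 of [9], the second of which was left open there for Toeplitz and banded $U$. When $p$ is proportional to $n$, the factor no longer tends to one, and we must ask whether another estimator does better.

## 3 Optimal over-estimators

We give the estimator an $m\times p$ matrix $Z$ with independent $\mathcal N_p(0,\Sigma)$ rows, so that unknown means play no role. Let $S=Z^TZ/m$, and write $M_{[j]}$ for the leading $j\times j$ block of a matrix $M$.

### 3.1 Fewer features than observations

Suppose that $p/m\to\gamma\in(0,1)$ and put $\beta=1-\gamma$. The first candidate is the inflated sample covariance

$$\hat\Sigma=\big(1-\sqrt{p/m}-m^{-1/4}\big)^{-2}S.\tag{infl}$$

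The second is built from the differential equation

$$a\,\psi(a)\,\psi'(a)=1-a-\psi(a),\qquad\psi(\beta)=\sqrt\gamma.\tag{ODE}$$

From its solution we define

$$J(\gamma)=\psi(1)^2,\qquad\eta(a)=\exp\Big(-\int_a^1\frac{ds}{s\,\psi(s)}\Big),\qquad b(a)=\beta\eta(\beta)+2\int_\beta^a\eta-a\,\psi(a)\,\eta(a).\tag{1}$$

**Lemma 3.1.** *Equation (ODE) has a unique positive solution on $[\beta,1]$, and $b$ is positive and non-decreasing. The function $J$ is non-decreasing, $0<J(\gamma)<\gamma$, and $J(\gamma)/\gamma=1-2\sqrt\gamma+O(\gamma)$ as $\gamma\to0$.*

Let $a_j=1-\gamma(j-1)/p$ and $b_j=b(a_j)$ for $j\le p$, and let $b_{p+1}=0$. The *nested estimator* is defined by

$$\hat\Sigma^{-1}=(1-\varepsilon_m)\sum_{j=1}^p(b_j-b_{j+1})\begin{pmatrix}(S_{[j]})^{-1}&0\\0&0\end{pmatrix},\tag{nest}$$

where $\varepsilon_m\to0$ sufficiently slowly.

**Theorem 3.2.** *Let $p/m\to\gamma\in(0,1)$. For every over-estimator computed from $Z$:*

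*(i) there are deterministic sequences of matrices $\Sigma$ and vectors $v\ne0$ along which*

$$R(v)\le\frac{1-\sqrt\gamma}{1+\sqrt\gamma}+o_P(1);$$

*(ii) there is a deterministic sequence of matrices $\Sigma$ along which*

$$\bar R\le\frac{J(\gamma)}\gamma+o_P(1).$$

*Both constants are sharp. The estimators (infl) and (nest) are over-estimators, and they give equality in (i) and (ii) respectively, along all deterministic sequences.*

The proof is given in Appendix A.2. Under a least favorable prior, every estimator amounts to choosing a matrix $B\preceq T^TT$ without seeing $T$, the triangular factor of a white Wishart matrix. We describe the diagonals that such a $B$ can have and optimize over them.

| $\gamma$ | Worst direction | Average direction | $r^*$ (Theorem 4.1) |
|---|---|---|---|
| 0.138 | 0.458 | 0.469 | 1.18 |
| 0.5 | 0.172 | 0.225 | 4.83 |
| 0.9 | 0.026 | 0.133 | 37.0 |

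*Table 1: Minimax retention and detection boundary. Values of $J$ come from numerical integration of (ODE). The first row is the aspect ratio of the protein data in [9].*

**Remark 3.1.** Under (MN) with $U$ known, $U^{-1/2}(X-\mu)$ is distributed as $Z$ with $m=n$. Hence the bounds (i) and (ii) apply, for any fixed $\mu$, to over-estimators computed from $X$ or from an independent copy. Conversely, if $\mu$ is unknown with a fixed number $K$ of distinct rows, then (nest) still attains $J(\gamma)/\gamma$ when $S$ is replaced by $(n-1)\hat\Sigma_0/(n-K)$. So $J(\gamma)/\gamma$ is also the exact constant in the model of [9], for every known $U$.

### 3.2 More features than observations

For a fixed contrast, $t^2$ has null mean $p$. Given an independent estimator, its plug-in version has null mean $p\bar R$. We can thus read $p\bar R$ as the number of degrees of freedom that survive over-estimation. This number saturates as $p$ grows. Let $J_*=\lim_{\gamma\uparrow1}J(\gamma)$, which is numerically $0.119$.

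**Theorem 3.3.** *Let $m\to\infty$, with $p\ge m$ growing at any rate. For every over-estimator computed from $Z$, there is a sequence of matrices $\Sigma$ along which*

$$\operatorname{tr}(\hat\Sigma^{-1}\Sigma)\le(J_*+o_P(1))\,m.$$

*The constant $J_*$ cannot be lowered.*

## 4 Power analysis

We now consider alternatives under which clustering succeeds, so that any failure to reject is due to the test.

**Assumption 4.1.** We have $U=I_n$, and $n$ is bounded by a power of $p$. The observations form a fixed number $K\ge2$ of groups $\mathcal G_1,\dots,\mathcal G_K$. The tested groups satisfy $|\mathcal G_1|=|\mathcal G_2|=\ell=o(p^{1/3})$, and the other sizes are arbitrary. The algorithm $\mathcal C$ returns these groups whenever every within-group distance is smaller than every between-group distance. The sample $Z$ is independent of $X$.

The condition on $\mathcal C$ holds for hierarchical clustering with single, average or complete linkage, cut at $K$ clusters. For $r>0$, let $\mathcal P(r)$ be the set of pairs $(\mu,\Sigma)$ such that the rows of $\mu$ take a common value $\theta_k$ on each $\mathcal G_k$, and

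$$\min_{k\ne k'}\|\theta_k-\theta_{k'}\|^2\ge p^{2/3}\|\Sigma\|,\qquad\|\mu^T\nu\|_V^2\ge rp.$$

Uniformly on $\mathcal P(r)$, the groups are recovered with probability tending to one (Lemma A.6). Below, $p_{\hat V}$ refers to the pair $\mathcal G_1,\mathcal G_2$.

### 4.1 A sharp detection boundary

**Theorem 4.1.** *Let Assumption 4.1 hold, let $p/m\to\gamma\in(0,1)$, and put*

$$r^*=\frac{2\sqrt\gamma}{1-\sqrt\gamma}.$$

*(i) If $r<r^*$, then for every over-estimator computed from $Z$ there is a sequence in $\mathcal P(r)$ along which $p_{\hat V}\to1$ in probability.*

*(ii) If $r>r^*$, then (infl) gives $p_{\hat V}\to0$ in probability, uniformly on $\mathcal P(r)$.*

The best worst-case power thus jumps from zero to one at $r^*$, at every level $\alpha\in(0,1)$.

### 4.2 Estimators with more information

An independent copy of $X$, as used in [9], carries information about the tested direction, and so does $X$ itself. To cover both, we reveal $\mu$ to the estimator.

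**Theorem 4.2.** *Under Assumption 4.1, the conclusion of Theorem 4.1(i) also holds in each of the following cases.*

*(i) The over-estimator is computed from $(Z,\mu)$, $p/m\to\gamma\in(0,1)$, and*

$$r<\frac{1-J(\gamma)/\gamma}{1-\gamma}.$$

*(ii) The over-estimator is computed from $(Z,X,\mu)$, $m\ge0$, $p/(n+m)\to\gamma\in(0,1)$, and*

$$r<\frac{\gamma(3-\gamma)}{3(1-\gamma)}.$$

Case (i) with $m=n$ covers every over-estimator computed from an independent copy $\mu+Z$. By Lemma 3.1, its bound and $r^*$ are both asymptotic to $2\sqrt\gamma$ as $\gamma\to0$.

### 4.3 Dropping the Loewner condition

Validity only requires $R\le1$ in the tested direction. The classical pivot behind Hotelling's test provides this at a vanishing cost.

**Proposition 4.3.** *Let $Z$ be independent of $X$, let $p<m$, and let $q$ be the $1/m$-quantile of $\chi^2_{m-p+1}$. Take $\hat\Sigma=mS/q$. For compound symmetric $U$, rejecting when $p_{\hat V}\le\alpha-1/m$ controls the selective type I error at level $\alpha\in(1/m,1)$. Under the assumptions of Theorem 4.1, $p_{\hat V}\to0$ in probability uniformly on $\mathcal P(r)$, for every $r>0$.*

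## 5 Discussion

The Loewner order is the natural matrix version of the scalar condition in [8]. When the means are known, its cost vanishes in fixed dimension. In proportional dimension, it removes a fixed fraction of the statistic in the worst case. No estimator improves on an inflated sample covariance in the worst direction. On average over directions, the nested estimator does, by a factor of about five at $\gamma=0.9$. Proposition 4.3 shows that the loss comes from the Loewner condition, since the same sample yields a valid test with $R\to1$.

Our bounds are minimax over unrestricted $\Sigma$, and the least favorable priors favor ill-conditioned matrices. Structured classes of covariances may allow better constants. The power results concern the plug-in $p$-value and small tested clusters. We do not prove that the bounds of Theorem 4.2 are attained, and the exact boundary for an independent copy with unknown means remains open.

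## A Proofs

Write $\Sigma=CC^T$, with $C$ in the group $\mathbb T$ of lower triangular matrices with positive diagonal. We use Gaussian concentration and the Gaussian Poincaré inequality [2], and three standard facts for $p\le m$.

- **(F1)** $Z=\sqrt m\,O(CT)^T$, where $O$ is uniform among matrices with orthonormal columns and independent of $T\in\mathbb T$. The entries of $T$ are independent, with $mT_{ii}^2\sim\chi^2_{m-i+1}$ and $T_{ij}\sim\mathcal N(0,1/m)$ for $i>j$ [15, Section 3.2]. Thus $L=CT$ is the Cholesky factor of $S$.
- **(F2)** Each of the bounds $\sigma_{\min}(T)\ge1-(\sqrt p+h)/\sqrt m$ and $\|T\|\le1+(\sqrt p+h)/\sqrt m$ holds with probability at least $1-e^{-h^2/2}$ [5, Theorem II.13].
- **(F3)** For fixed $v\ne0$, $m\,v^T\Sigma^{-1}v/v^TS^{-1}v\sim\chi^2_{m-p+1}$ [15, Theorem 3.2.12].

### A.1 Proofs of Section 2

*Proof of Proposition 2.1.* (i) Choose $p-K+1$ vectors $v_j$ that are orthogonal to all differences between rows of $\mu$ and satisfy $v_j^T\Sigma v_k=\mathbb 1\{j=k\}$. The vectors $Xv_j$ are independent, with constant means and covariance $U$. Since $U$ acts as a scalar on $\mathbf 1^\perp$, the variables $(n-1)v_j^T\hat\Sigma_0v_j$ are independent $\chi^2_{n-1}$. If $\hat\Sigma_0\succeq\Sigma$, each is at least its mean, which has probability at most $1/2$.

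(ii) Let $E$ be the span of the indicators of the $K$ groups of equal rows, and let $P$ project orthogonally onto $(U^{-1/2}E)^\perp$. The columns of $\mu-\bar X$ lie in $E$, so $PU^{-1/2}(X-\bar X)=PU^{-1/2}(X-\mu)$. With $m=n-K$, it follows that

$$(n-1)\hat\Sigma_0=mS+\Delta,\tag{2}$$

where $mS$ is Wishart with $m$ degrees of freedom and scale $\Sigma$, and $\Delta\succeq0$ has rank at most $K$. Now apply (F2). ∎

### A.2 Proofs of Section 3

*Proof of Lemma 3.1.* At a point $a<1$ where $\psi=\sqrt{1-a}$, the equation gives $\psi'=-1/(1+\sqrt{1-a})$. This exceeds the slope of $\sqrt{1-a}$. The solution starts on this curve, so it stays above it, and hence $-1/\beta\le\psi'<0$. It therefore extends to a Lipschitz function on $[\beta,1]$. Such a function cannot dominate $\sqrt{1-a}$ and vanish at $1$, so $0<\psi(1)<\sqrt\gamma$.

Solutions cannot cross, and each stays above the curve on which the others start. Thus $J$ is non-decreasing. As $0\le(1-a)/\psi\le\sqrt\gamma$, we have $\psi'=-1+O(\sqrt\gamma)$, which gives the expansion.

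Finally, $b(\beta)=\beta\eta(\beta)(1-\sqrt\gamma)>0$. Differentiation gives $b'=\eta\,\{a-(1-\psi)^2\}/\psi$, which is non-negative because $0<1-\psi\le a$. ∎

#### A.2.1 Reduction to the triangular factor

Put

$$B=L^T\hat\Sigma^{-1}L,\qquad Q=C^T\hat\Sigma^{-1}C=T^{-T}BT^{-1}.$$

The conditions $\hat\Sigma\succeq\Sigma$, $Q\preceq I$ and $B\preceq T^TT$ are equivalent. Moreover, $R(Cw)=w^TQw/\|w\|^2$ and $\bar R=\operatorname{tr}Q/p$. By (F1), $B$ is a function of $L$ and of a randomization $\Xi$ that includes $O$ and is independent of $(C,T)$.

**Lemma A.1.** *There is a prior for $C$, depending only on $(m,p)$, under which the law of $((L,\Xi),T)$ is within total variation $1/m$ of a product law whose second factor is the law of $T$.*

*Proof.* The group $\mathbb T$ is solvable, hence amenable. So there are probability measures $\Pi_k$ whose total variation distance to their right translate by any fixed element tends to zero [1]. Take $C\sim\Pi_k$ independent of $T$ and condition on $T$. By dominated convergence, the distance between the laws of $(CT,T)$ and $(C,T)$ tends to zero as $k\to\infty$. ∎

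Under this prior we may therefore treat $B$ as independent of $T$.

#### A.2.2 A variational identity

For a positive smooth function $\lambda$ on $[\beta,1]$, define

$$\Omega(a)=\frac1a\int_a^1\lambda,\qquad\omega=-\Omega'=\frac{\lambda+\Omega}{a}.$$

Call $(\lambda,\psi)$ *admissible* if $\psi\psi'=\Omega-\sqrt\omega\,\psi$ and $\psi(\beta)^2=\beta\Omega(\beta)$. We need two such pairs.

The first is $\lambda=1$, for which $\omega=a^{-2}$, together with the solution of (ODE). For the second, put $s=a-1+\sqrt\gamma$, which lies in $[\sqrt\gamma-\gamma,\sqrt\gamma]$, and

$$\lambda_*=\frac1{s^2}+\frac{2(1-\sqrt\gamma)(1-a)}{s^3}=-\frac{d}{da}\,\frac{a(1-a)}{s^2},\qquad\psi_*=\sqrt{\frac{2\sqrt\gamma}{s}-1}.$$

Then $\Omega=(\sqrt\gamma-s)/s^2$ and $\sqrt\omega=\psi_*/s$, so both sides of the differential equation equal $-\sqrt\gamma/s^2$. Furthermore,

$$\gamma\lambda_*\ge1,\qquad\psi_*(1)=1,\qquad\psi_*(\beta)^2=\int_\beta^1\lambda_*=\frac{1+\sqrt\gamma}{1-\sqrt\gamma}.\tag{3}$$

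**Lemma A.2.** *Let $\eta$ be any positive, continuous, piecewise $C^1$ function on $[\beta,1]$ with $\inf\eta'>0$ and $\eta(1)=1$. Set*

$$b_\eta(a)=a\eta-\frac{\eta^2}{\eta'}-\int_\beta^a\big(x\eta'(x)-\eta(x)\big)dx=\beta\eta(\beta)+2\int_\beta^a\eta-\frac{\eta^2}{\eta'}.\tag{4}$$

*For every admissible pair,*

$$\int_\beta^1\omega\,b_\eta=\psi(1)^2-\int_\beta^1\frac{(\sqrt\omega\,\eta-\psi\eta')^2}{\eta'}.$$

*Proof.* By Fubini's theorem, the left side equals $\psi(\beta)^2\eta(\beta)+\int(2\Omega\eta-\omega\eta^2/\eta')$. By admissibility, the last integrand is $(\psi^2\eta)'-(\sqrt\omega\,\eta-\psi\eta')^2/\eta'$. ∎

For the function $\eta$ in (1), we have $b_\eta=b$ and the square vanishes for the first pair. Hence

$$\int_\beta^1a^{-2}\,b(a)\,da=J(\gamma).\tag{5}$$

#### A.2.3 Matrices that lie below $T^TT$

Let $\delta=\gamma/p$, so that $a_i=1-(i-1)\delta$ and $a_{p+1}=\beta$. For a function $\lambda$, write $D_\lambda=\operatorname{diag}(\lambda(a_i))_{i\le p}$. Let $N$ be the strictly lower triangular part of $T$, rescaled so that its entries have variance $\delta$, and put $T_0=\operatorname{diag}(\sqrt{a_i})+N$.

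Chi-square tail bounds give $\max_i|T_{ii}^2-a_i|=o_P(1)$. Together with (F2), this gives $\|T-T_0\|=o_P(1)$. The laws of $T$ and $T_0$ are invariant under conjugation by diagonal sign matrices.

**Lemma A.3.** *If $B\succeq0$ is independent of $T$, then*

$$\operatorname{tr}(BT^{-1}D_\lambda T^{-T})=\sum_i\omega(a_i)B_{ii}+o_P(1)\operatorname{tr}B.$$

*Proof.* Let $A=T^{-1}D_\lambda T^{-T}$, so that $\|A\|=O_P(1)$. Let $\tau_i$ contain the first $i-1$ entries of row $i$ of $T$. Row $i$ of $T^{-1}$ is $(-y^T,1,0,\dots,0)/T_{ii}$, where $y=T_{[i-1]}^{-T}\tau_i$.

Given $T_{[i-1]}$, the vector $y$ is centered Gaussian with covariance $(mT_{[i-1]}T_{[i-1]}^T)^{-1}$, a white inverse Wishart matrix. So $y$ is spherically symmetric. By (F3), it is distributed as a standard Gaussian vector divided by an independent $\chi_{m-i+2}$. Exponential tail bounds and a union bound give, uniformly in $i$,

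$$A_{ii}=\frac{\lambda(a_i)+\sum_{j<i}\lambda(a_j)y_j^2}{T_{ii}^2}=\frac{\lambda(a_i)+\Omega(a_i)}{a_i}+o_P(1)=\omega(a_i)+o_P(1).$$

For $j<i$ we have $A_{ij}=-\tau_i^TA_{[i-1]}e_j/T_{ii}$, and $\tau_i$ is independent of $A_{[i-1]}$. Hence $\max_{i\ne j}|A_{ij}|=O_P(\sqrt{\log p/m})$.

Now conjugate $T$ by independent random signs $\epsilon_i$, which preserves the law of $(B,T)$. The off-diagonal part of the trace becomes $\sum_{i\ne j}\epsilon_i\epsilon_jB_{ij}A_{ij}$. Given $(B,T)$, it is centered with variance at most $2(\operatorname{tr}B)^2\max_{i\ne j}A_{ij}^2$. ∎

We say that $Y\le c+o_P(1)$ *on an event* $\mathcal A$ if $\mathbb P(\mathcal A,\,Y>c+\varepsilon)\to0$ for every $\varepsilon>0$.

**Lemma A.4.** *Let $B\succeq0$ and $x\in\mathbb R^p$ be jointly independent of $T$, and let $(\lambda,\psi)$ be admissible. On the event $B\preceq T^TT$:*

*(i) $x^TBx\le(1+o_P(1))\sum_ia_i^2x_i^2$;*

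*(ii) $\delta\operatorname{tr}(BT^{-1}D_\lambda T^{-T})\le\psi(1)^2+o_P(1)$.*

*Proof.* (i) Assume $x^TBx>0$ and put $y=Bx/\sqrt{x^TBx}$. Then $yy^T\preceq B\preceq T^TT$, so $y^TT^{-1}T^{-T}y\le1$. Lemma A.3 with $\lambda=1$, applied to $yy^T$, gives $\sum y_i^2/a_i^2\le1+o_P(1)$. Since $x^TBx=(y^Tx)^2$, the Cauchy–Schwarz inequality concludes.

(ii) Suppose the claim fails. After conditioning on $B$, it fails along a subsequence of deterministic matrices for which $\mathbb P(B\preceq T^TT)$ is bounded away from zero. By (F2), $B\preceq4I$ eventually. By Lemma A.3, we reach a contradiction if we show that

$$\limsup\ \delta\sum_i\omega(a_i)B_{ii}\le\psi(1)^2.\tag{6}$$

*Step 1: passing to the diagonal.* Let $\varphi(B,T)=\lambda_{\min}(T^TT+4I-B)^{1/2}$. This function is concave in $B$. It is 1-Lipschitz in $T$, being the least singular value of $T$ stacked on $(4I-B)^{1/2}$.

With probability bounded away from zero, $\varphi(B,T_0)\ge2-o(1)$. Gaussian concentration then forces $\mathbb E\varphi(B,T_0)\ge2-o(1)$. The average of $B$ over sign conjugations is its diagonal part. By concavity and sign invariance, the same bound holds for that diagonal part.

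Fix $\varepsilon\in(0,1/2)$ and put $D=\operatorname{diag}(B_{ii})-2\varepsilon I$. By concentration again, the event

$$\mathcal E=\{T_0^TT_0-D\succeq\varepsilon I,\ \|T_0\|\le3\}$$

has probability at least $1-e^{-cm}$ for large $m$. From here on, constants may depend on $\varepsilon$ and $\gamma$.

*Step 2: self-consistent equations.* On $\mathcal E$, with $H=(T_0^TT_0-D)^{-1}$,

$$\mathcal L=\begin{pmatrix}-I&T_0\\T_0^T&-D\end{pmatrix}\qquad\text{has inverse}\qquad\begin{pmatrix}T_0HT_0^T-I&T_0H\\HT_0^T&H\end{pmatrix}.$$

Write $\bar i=p+i$. Let $h_i,c_i,g_i$ be the $(i,i)$, $(i,\bar i)$ and $(\bar i,\bar i)$ entries of $\mathbb E[\mathcal L^{-1}\mathbb 1_{\mathcal E}]$. They are uniformly bounded, and $g_i\ge\mathbb P(\mathcal E)/10$.

Let $\mathcal R=(\mathcal L-\sqrt{-1}\,I/m)^{-1}$. Its norm is at most $m$ everywhere and is $O(1)$ on $\mathcal E$. Hence $\mathbb E\|\mathcal R\|^4=O(1)$ and $\mathbb E\mathcal R=\mathbb E[\mathcal L^{-1}\mathbb 1_{\mathcal E}]+O(1/m)$. We have

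$$\partial\mathcal R_{kl}/\partial N_{ij}=-\mathcal R_{ki}\mathcal R_{\bar jl}-\mathcal R_{k\bar j}\mathcal R_{il},$$

so the Poincaré inequality gives $\operatorname{Var}\mathcal R_{kl}\le4\delta\,\mathbb E\|\mathcal R\|^4$. Gaussian integration by parts gives

$$\mathbb E\sum_{j<i}N_{ij}\mathcal R_{\bar jk}=-\delta\sum_{j<i}\mathbb E\big[\mathcal R_{\bar j\bar j}\mathcal R_{ik}+\mathcal R_{\bar ji}\mathcal R_{\bar jk}\big],$$

$$\mathbb E\sum_{j>i}N_{ji}\mathcal R_{jk}=-\delta\sum_{j>i}\mathbb E\big[\mathcal R_{jj}\mathcal R_{\bar ik}+\mathcal R_{j\bar i}\mathcal R_{jk}\big].$$

In each line, the second products contribute at most $\delta\,\mathbb E\|\mathcal R\|^2$ in total. The expectations of the first products factorize up to $O(1/m)$, by the variance bound.

Put $z_i=1+\delta\sum_{j<i}g_j$. Take expectations in the entries $(i,i)$, $(i,\bar i)$ and $(\bar i,\bar i)$ of $(\mathcal L-\sqrt{-1}\,I/m)\mathcal R=I$. Up to errors $o(1)$ that are uniform in $i$, we get

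$$-z_ih_i+\sqrt{a_i}\,c_i=1,\qquad z_ic_i=\sqrt{a_i}\,g_i,\qquad\sqrt{a_i}\,c_i-\Big(D_{ii}+\delta\sum_{j>i}h_j\Big)g_i=1.$$

Since $z_i\ge1$ and $g_i$ is bounded below, eliminating $c_i$ gives

$$h_i=\frac{a_ig_i}{z_i^2}-\frac1{z_i}+o(1),\qquad D_{ii}=\frac{a_i}{z_i}-\frac1{g_i}-\delta\sum_{j>i}h_j+o(1).\tag{7}$$

*Step 3: the variational bound.* Let $z$ be piecewise linear with $z(a_i)=z_i$ for $i\le p+1$, and let $\eta=1/z$. Then $\eta(1)=1$, and $\eta'=g_i\eta^2$ on $(a_{i+1},a_i)$. On that interval, (7) and (4) give $h_i=a\eta'-\eta+o(1)$ and $D_{ii}=b_\eta(a)+o(1)$, uniformly. Lemma A.2 yields

$$\delta\sum_i\omega(a_i)(B_{ii}-2\varepsilon)\le\psi(1)^2+o(1).$$

Letting $\varepsilon\to0$ proves (6). ∎

The next lemma shows that the optimal diagonal is feasible.

**Lemma A.5.** *For $b$ as in (1), $\lambda_{\min}(T^TT-D_b)\ge-o_P(1)$.*

*Proof.* We use Gordon's inequality [10] in the following form. Let $Y,Y'$ be centered Gaussian processes indexed by pairs $(v,u)$. Suppose that $\mathbb E[Y_{vu}Y_{\tilde v\tilde u}]\ge\mathbb E[Y'_{vu}Y'_{\tilde v\tilde u}]$ always, with equality when $v=\tilde v$. Then, for deterministic $\Phi$, the variable $\min_v\max_u(\Phi+Y)$ is stochastically larger than $\min_v\max_u(\Phi+Y')$. This extends from finite to compact index sets when the processes and $\Phi$ are continuous.

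Fix $k$ and split the coordinates into $k$ consecutive blocks of size $p/k+O(1)$. Put $\kappa=\gamma/k$ and $\bar a_l=1-(l-1)\kappa$. Form $T_1$ from $T_0$ by replacing its $l$-th diagonal block with $\sqrt{\bar a_l}\,I$. By Jensen's inequality, a triangular Gaussian block has expected norm at most that of a full one. Hence $\|T_1-T_0\|\le2\sqrt\kappa+O(\kappa)+o_P(1)$.

With $\eta$ as in (1), define

$$g_l=\frac{\eta'}{\eta^2}(\bar a_l),\quad z_l=1+\kappa\sum_{j<l}g_j,\quad h_l=\frac{\bar a_lg_l}{z_l^2}-\frac1{z_l},\quad\tilde b_l=\frac{\bar a_l}{z_l}-\frac1{g_l}-\kappa\sum_{j>l}h_j.$$

Riemann sums and (4) give $z_l=1/\eta(\bar a_l)+O(\kappa)$ and $\tilde b_l=b(\bar a_l)+O(\kappa)$.

Write $v_l$, $u_l$ and $N_{lj}$ for blocks. For $\|v\|=1$ and $\|u\|\le2$, set

$$\Phi=\sum_l\big(2\sqrt{\bar a_l}\,u_l^Tv_l-\|u_l\|^2-\tilde b_l\|v_l\|^2\big),$$

$$Y=2\sum_{l>j}\big(u_l^TN_{lj}v_j+\|u_l\|\|v_j\|\zeta_{lj}\big),\qquad Y'=2\sum_{l>j}\big(\|v_j\|\,\xi_{lj}^Tu_l+\|u_l\|\,\chi_{lj}^Tv_j\big),$$

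where $\zeta_{lj},\xi_{lj},\chi_{lj}$ have independent $\mathcal N(0,\delta)$ entries. The difference of the covariances is

$$4\delta\sum_{l>j}\big(\|u_l\|\|\tilde u_l\|-u_l^T\tilde u_l\big)\big(\|v_j\|\|\tilde v_j\|-v_j^T\tilde v_j\big),$$

so Gordon's inequality applies.

Put $\xi_l=\sum_{j<l}\|v_j\|\xi_{lj}$ and $\chi_j=\sum_{l>j}\|u_l\|\chi_{lj}$, so that $Y'=2\sum_l(\xi_l^Tu_l+\chi_l^Tv_l)$. Only finitely many Gaussian vectors are involved. By the law of large numbers, up to errors $o_P(1)$ that are uniform in $(v,u)$,

$$\|\xi_l\|^2=\kappa\sum_{j<l}\|v_j\|^2,\qquad\|\chi_j\|^2=\kappa\sum_{l>j}\|u_l\|^2,\qquad\xi_l^T\chi_l=0.$$

Exchanging sums, we find that $\Phi+Y'$ equals, up to $o_P(1)$,

$$\sum_l\Big[2u_l^T(\sqrt{\bar a_l}\,v_l+\xi_l)-z_l\|u_l\|^2+2\chi_l^Tv_l+g_l\|\chi_l\|^2+\Big(\frac1{g_l}-\frac{\bar a_l}{z_l}\Big)\|v_l\|^2+h_l\|\xi_l\|^2\Big].$$

Choose $u_l=(\sqrt{\bar a_l}\,v_l+\xi_l)/z_l$. This is allowed with probability tending to one, because $\|u\|\le1+\sqrt\gamma+o_P(1)$. The sum becomes

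$$\sum_lg_l\Big\|\frac{v_l}{g_l}+\frac{\sqrt{\bar a_l}}{z_l}\xi_l+\chi_l\Big\|^2+o_P(1).$$

Hence $\min_v\max_u(\Phi+Y)\ge-o_P(1)$. The terms in $\zeta_{lj}$ are $o_P(1)$, and $2u^TT_1v-\|u\|^2\le\|T_1v\|^2$. So $\|T_1v\|^2\ge\sum_l\tilde b_l\|v_l\|^2-o_P(1)$ uniformly in $v$. This gives $\lambda_{\min}(T^TT-D_b)\ge-O(\sqrt\kappa)-o_P(1)$, and $k$ is arbitrary. ∎

#### A.2.4 Proofs of the main results

*Proof of Theorem 3.2.* Draw $C$ from the prior of Lemma A.1. Note that $Q_{pp}=B_{pp}/T_{pp}^2$. For any sequence of estimators, Lemma A.4 gives, on the event $Q\preceq I$,

$$\frac{\operatorname{tr}Q}p\le\frac{J(\gamma)}\gamma+o_P(1),\qquad\frac\gamma p\operatorname{tr}(QD_{\lambda_*})\le1+o_P(1),\qquad Q_{pp}\le\beta+o_P(1).\tag{8}$$

For an over-estimator, this event has probability tending to one. The first inequality is then (ii) under the prior.

For (i), take $v=Cw$ with an independent $w\sim\mathcal N_p(0,\gamma D_{\lambda_*})$. Given $Q\preceq I$, the form $w^TQw$ has variance $O(p)$, so $w^TQw\le(1+o_P(1))p$. By (3), $\|w\|^2/p\to(1+\sqrt\gamma)/(1-\sqrt\gamma)$. This is (i) under the prior.

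In both cases, the bound holds with a deterministic slack tending to zero, except with probability $o(1)$. For each $m$, choose parameters at which this probability is at most its prior average. These are the required sequences.

The estimator (infl) is an over-estimator by (F2). By (F3), $R(v)\to(1-\sqrt\gamma)^2/(1-\gamma)$, which is the constant in (i).

For (nest), the $j$-th matrix in the sum equals $L^{-T}(I_j\oplus0)L^{-1}$. Thus $B=(1-\varepsilon_m)D_b$. Since $b\ge b(\beta)>0$, Lemma A.5 gives $\mathbb P(B\preceq T^TT)\to1$ when $\varepsilon_m\to0$ slowly enough. This probability does not depend on $\Sigma$. Lemma A.3 and (5) give $\bar R\to J(\gamma)/\gamma$. ∎

*Proof of Remark 3.1.* Only the converse needs proof. By (2), $S$ is replaced by $S+\Delta/m$. The coefficients in (nest) are non-negative, so $\hat\Sigma^{-1}$ can only decrease, and over-estimation is preserved. Since $\Delta$ has rank at most $K$, each $\operatorname{tr}\{(S_{[j]})^{-1}\Sigma_{[j]}\}$ decreases by at most $K/\sigma_{\min}(T)^2$. The coefficients sum to at most $b(1)$, so $\bar R$ changes by $O_P(1/p)$. ∎

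*Proof of Theorem 3.3.* Call $\tau$ *unattainable* if there are priors on $\Sigma$ under which

$$\mathbb P\big(\hat\Sigma\succeq\Sigma,\ \operatorname{tr}(\hat\Sigma^{-1}\Sigma)\ge\tau m\big)\to0$$

for every sequence of randomized estimators. By (8), every $\tau>J(\gamma)$ is unattainable in dimension $p'=\lfloor\gamma m\rfloor$. We show that every $\tau>J_*$ is unattainable when $p\ge m$. The bound then follows by a diagonal argument and by choosing parameters as above.

*The case $p=m$.* Take $\Sigma=\Sigma'\oplus I$, with $\Sigma'$ of size $p'$. Then $\hat\Sigma'=\hat\Sigma_{[p']}$ is a randomized estimator of $\Sigma'$. If $\hat\Sigma\succeq\Sigma$, then $\hat\Sigma'\succeq\Sigma'$. Moreover, $\hat\Sigma^{-1}-(\hat\Sigma'^{-1}\oplus0)$ has rank $m-p'$ and lies between $0$ and $\Sigma^{-1}$. The two traces therefore differ by at most $m-p'$. So every $\tau>J(\gamma)+1-\gamma$ is unattainable, and we let $\gamma\uparrow1$.

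*The case $p>m$.* Fix $\varepsilon>0$ and $\tau'$ with $J_*<\tau'<\tau/(1+\varepsilon)^2$. Draw $C_1C_1^T$ from the prior that makes $\tau'$ unattainable in dimension $m$, and let

$$C=\begin{pmatrix}C_1&0\\M^TC_1&\sigma I\end{pmatrix}.$$

Here $C_1,\sigma,M$ are independent, $\log\sigma$ is uniform on $[0,k]$, and $M$ has independent $\mathcal N(0,\rho^2)$ entries. Then $Z=(Z_1,Z_2)$, with $Z_1=GC_1^T$ and $Z_2=Z_1M+\sigma E$ for standard Gaussian matrices $G$ and $E$.

Observing $Z$ is the same as observing $Z_1$ and $\hat M=Z_1^{-1}Z_2=M+\sigma Z_1^{-1}E$. For given $m,p,k$, take $\rho$ so large that $\hat M$ is independent of $(C_1,G,E,\sigma)$ up to total variation $1/m$. We work under the independent law.

Split $F=\hat\Sigma^{-1/2}C$ into column blocks $(F_1,F_2)$. The event to be bounded is $\{\|F\|\le1,\ \|F\|_F^2\ge\tau m\}$. Choose $\iota\le\varepsilon$ such that $\iota\|G^{-1}E\|\le\varepsilon$ with probability at least $1-1/m$. The norm $\|F_2\|_F$ is $\sigma$ times a variable independent of $\sigma$, so

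$$\mathbb P\big(\iota<\|F_2\|_F\le\sqrt p\big)\le k^{-1}\log(\sqrt p/\iota).$$

Choose $k$ to make this at most $1/m$. Now consider

$$\hat F=\hat\Sigma^{-1/2}(I,\hat M)^TC_1=F_1+F_2(G^{-1}E)^T.$$

Outside a set of probability $2/m$, our event implies $\|\hat F\|\le1+\varepsilon$ and $\|\hat F\|_F\ge\sqrt{\tau m}-2\varepsilon$. The matrix $(1+\varepsilon)^{-2}(I,\hat M)\hat\Sigma^{-1}(I,\hat M)^T$ is the inverse of a randomized estimator in dimension $m$. For large $m$, these two inequalities say that it over-estimates $C_1C_1^T$ with trace at least $\tau'm$. This has vanishing probability.

*Sharpness.* Let $\hat\Sigma'$ be (nest) on the first $\lfloor\gamma m\rfloor$ features, and take

$$\hat\Sigma^{-1}=(1-\varepsilon)(\hat\Sigma'^{-1}\oplus0)+\varepsilon I/(2\operatorname{tr}S).$$

We have $(\Sigma_{[p']})^{-1}\oplus0\preceq\Sigma^{-1}$, and $2\operatorname{tr}S\ge\|\Sigma\|$ with probability tending to one uniformly in $\Sigma$. So this is an over-estimator, and its trace is at least $\{(1-\varepsilon)J(\gamma)-o_P(1)\}m$. Take $\varepsilon$ small and $\gamma$ close to one. ∎

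### A.3 Proofs of Section 4

**Lemma A.6.** *Let Assumption 4.1 hold. With probability tending to one uniformly on $\mathcal P(r)$, the groups are recovered and $[t-1,t+1]\subset\mathcal S$. On this event, for fixed $\varepsilon>0$ and large $p$:*

*(i) if $R\le1$, $t^2\le p/\varepsilon$ and $Rt^2\le(1-\varepsilon)p$, then $1-p_{\hat V}=O(p^{-1/2})$;*

*(ii) if $\varepsilon\le R\le2$ and $Rt^2\ge(1+\varepsilon)p$, then $p_{\hat V}=O(p^{-1/2})$.*

*Proof.* Measure distances in units of $\|\Sigma\|^{1/2}$. By Gaussian concentration and a union bound, with probability tending to one every $\|X_i-X_j\|$ is within $\log p$ of $(2\operatorname{tr}\Sigma+\|\mu_i-\mu_j\|^2)^{1/2}$. Since $\operatorname{tr}\Sigma\le p$, the between-group values of this quantity exceed the within-group value by at least $p^{1/6}/4$.

Changing $\phi$ by at most one moves each row by at most $\|X^T\nu\|/(2t)\le\|V\|^{1/2}/2\le1$. The ordering of the distances is therefore preserved. Also $t>1$ with probability tending to one. This proves the first claim.

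The function $(\log f)'(\phi)=(p-1-R\phi^2)/\phi$ is decreasing. In case (i), it is at least $c\sqrt p$ on $(0,t+1]$. Hence $\int_0^tf\le f(t)/(c\sqrt p)$ and $\int_t^{t+1}f\ge f(t)$. In case (ii), it is at most $-c\sqrt p$ on $[t-1,\infty)$. Hence $\int_t^\infty f\le f(t)/(c\sqrt p)$ and $\int_{t-1}^tf\ge f(t)$. Both claims follow from (p-plug). ∎

*Proof of Theorem 4.1(ii) and Proposition 4.3.* Uniformly on $\mathcal P(r)$, the non-central chi-square variable $t^2$ is at least $(1+r-o_P(1))p$. For (infl), (F3) gives $R\to1/(1+r^*)$, so Lemma A.6(ii) applies when $r>r^*$.

For $\hat\Sigma=mS/q$, (F3) shows that $R$ is independent of $X$ and distributed as $q/\chi^2_{m-p+1}$. Thus $R\to1$, and Lemma A.6(ii) applies for every $r>0$. Given $X$, we have $R\le1$, and hence $p_{\hat V}\ge p_V$, with probability $1-1/m$. The validity of $p_V$ then gives the stated level. ∎

*Proof of Theorems 4.1(i) and 4.2.* Fix $r'$ strictly between $r$ and the relevant bound. For ease of notation, we use $p+1$ features indexed $0,\dots,p$. Feature $0$ serves only to separate the groups.

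Let $\Sigma=\sigma_0^2\oplus CC^T$, with $C$ drawn from the prior of Lemma A.1. Choose the deterministic number $\sigma_0$ so large that $\mathbb P(\|C\|\le\sigma_0)\to1$. Let coordinate $0$ of $\theta_k$ be $2k\sigma_0p^{1/3}$. Let the other coordinates be $\|\nu\|Cw_0$ for $k=1$ and zero for $k>1$. The vector $w_0$, chosen below, will satisfy $(r'-o_P(1))p\le\|w_0\|^2\le cp$ with probability tending to one. So $(\mu,\Sigma)\in\mathcal P(r)$ with probability tending to one.

The whitened contrast $(\sigma_0\oplus C)^{-1}X^T\nu/\|\nu\|$ has coordinate $0$ of size $O_P(\sqrt\ell\,p^{1/3})=o_P(\sqrt p)$. Its other coordinates form $w=w_0+\xi$, with $\xi$ standard Gaussian. Define $B$ and $Q$ from the block of $\hat\Sigma^{-1}$ indexed by $1,\dots,p$, and count the noise in feature $0$ as randomization. On the event $\hat\Sigma\succeq\Sigma$, we have $Q\preceq I$, $R\le1$ and, by the triangle inequality,

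$$\sqrt R\,t\le(w^TQw)^{1/2}+o_P(\sqrt p).$$

It suffices to show that $w^TQw/p\le c'+o_P(1)$ for some $c'<1$. Lemma A.6(i) then gives $p_{\hat V}\to1$ under the prior, and averaging yields a deterministic sequence in $\mathcal P(r)$.

*Theorem 4.1(i).* Put $\rho=r'/r^*<1$. Draw $w_0\sim\mathcal N_p(0,\rho(\gamma D_{\lambda_*}-I))$ independently of everything else. By (3), this covariance is positive semidefinite and $\|w_0\|^2/p\to r'$. The vector $w$ is independent of $Q$, with covariance $\rho\gamma D_{\lambda_*}+(1-\rho)I$. By (8),

$$w^TQw/p\le\rho+(1-\rho)J(\gamma)/\gamma+o_P(1).$$

The constant is less than one because $J(\gamma)<\gamma$.

*Theorem 4.2(i).* Take $w_0=e^\zeta\sqrt{r'p}\,e_p$, with $\zeta$ independent and uniform on $[0,\varepsilon]$. Then

$$Cw_0=e^{\zeta'}\sqrt{r'p/\beta}\;Le_p,\qquad\zeta'=\zeta-\log(T_{pp}/\sqrt\beta).$$

Since $T_{pp}^2\to\beta$, the variable $\zeta'$ is uniform on $[0,\varepsilon]$ and independent of $C$ and of all the noise, up to total variation $o(1)$. So $\mu$ is a function of $L$ and of an independent randomization, and (8) still holds. As $\xi$ is independent of $(Q,w_0)$,

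$$\frac{w^TQw}p=\frac{\operatorname{tr}Q}p+e^{2\zeta}r'Q_{pp}+o_P(1)\le\frac{J(\gamma)}\gamma+e^{2\varepsilon}r'\beta+o_P(1).$$

The constant is less than one for small $\varepsilon$.

*Theorem 4.2(ii).* Apply (F1) and Lemma A.1 to the $n+m$ rows of $X-\mu$ and $Z$ together, and choose $w_0$ as in the previous case. Let $\tilde\nu$ be $\nu/\|\nu\|$ padded with $m$ zeros. Then $w=Tx$, where

$$x=\sqrt{n+m}\;O^T\tilde\nu+e^{\zeta'}\sqrt{r'p/\beta}\;e_p.$$

The vector $x$ depends only on the randomization $(O,\zeta')$, so $(B,x)$ may be treated as independent of $T$. Its first term consists of $p$ coordinates of a uniform point on the sphere of radius $\sqrt{n+m}$ in $\mathbb R^{n+m}$. Lemma A.4(i) gives

$$\frac{w^TQw}p=\frac{x^TBx}p\le\frac1\gamma\int_\beta^1a^2\,da+e^{2\varepsilon}r'\beta+o_P(1).$$

The integral term equals $1-\gamma(3-\gamma)/3$, so the constant is less than one for small $\varepsilon$. ∎
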